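\documentclass[preprint,amsmath,amssymb]{revtex4}
\usepackage{bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\bm{1}}
\newcommand{\bx}{\bm{x}}
\newcommand{\br}{\bm{r}}
\newcommand{\ba}{\bm{a}}
\newenvironment{pf}{\noindent{\it Proof.} }{\hfill$\square$\medskip}

\begin{document}

\title{Attractive spatial correlation does not increase the Fisher information
or the error exponents of neuronal ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We compare an ensemble of $N$ correlated units with its shuffled counterpart,
which has the same single-unit distributions and no correlation. A scalar
stimulus shifts a random input field, which we assume to be attractive: its
density is totally positive jointly in the stimulus and the inputs. This
covers every log-concave common input and networks with convex couplings. The
units may be analog or threshold units with log-concave noise, logistic units,
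or Poisson units with an exponential rate, in any combination. For every $N$
and every correlation strength in this class, we prove that
(1) the Tsallis relative entropy of order $0<q\le1$ between any two stimuli is
at most that of the shuffled ensemble, and so are the Fisher information and
the Chernoff, Hoeffding and Stein exponents,
(2) the inequality for the relative entropy fails for every $q>1$, and
(3) groups of analog units never carry synergistic Shannon information about a
finite set of stimuli.
The proof of (1) moves the thresholds of the units so that their escort
distributions stay fixed. The heavy-tailed $q$-Gaussian is not attractive, and
for it a weak positive correlation does raise the Fisher information.
\end{abstract}

\maketitle

\section{Introduction}

Neurons that respond to the same stimulus usually share part of their noise.
Whether this helps or harms decoding has been debated for three decades
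\cite{Zohary94,Abbott99,Sompolinsky01,Latham05,Moreno14}. A standard test is
to shuffle the trials of each neuron independently, which removes the
correlation and keeps every single-neuron distribution. The usual expectation,
called the sign rule, is that shuffling improves decoding when similarly tuned
neurons are positively correlated, and degrades it when they are negatively
correlated.

For Gaussian responses the matter is well understood. Shaked and Tong
\cite{Shaked92} showed that positive dependence reduces the information about
a common normal mean, and the Fisher information is known explicitly
\cite{Abbott99,Sompolinsky01}. Hasegawa \cite{Hasegawa09} went beyond the
Gaussian case by computing the generalized Fisher information of an
equicorrelated $q$-Gaussian ensemble. He found that the bound on the error of
the mean depends on the correlation $s$ through the factor $1+(N-1)s$ for
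every entropic index $q$. This suggests a law that does not depend on the
shape of the distribution.

The two halves of the sign rule are of different difficulty. Hu, Zylberberg
and Shea-Brown \cite{Hu14} proved the beneficial half at all correlation
strengths for the linear Fisher information and related measures, by a
convexity argument. Convexity says nothing about the detrimental half, which
concerns the positive correlations usually observed. For spiking neurons that
half has been studied by expansions in short times or weak correlations
\cite{Panzeri99,Mahuas23}, and it is false without further hypotheses. Strong
positive correlation can be beneficial \cite{Mahuas25}, and the Fisher
information of dependent variables is in general neither subadditive nor
superadditive \cite{Radaelli23}. We know of no earlier nonperturbative theorem
on the detrimental half even for Poisson neurons with a common log-concave
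input.

In this paper we prove such a theorem under one structural condition on the
input, which we call attractiveness. For the analog, threshold and exponential
units defined in Sec.~II, the response distribution $P$ and its marginals
$P_i$ satisfy
\begin{equation}
\int P(\br|\theta)^q P(\br|\theta')^{1-q}\,d\br\;\ge\;
\prod_{i=1}^N\int P_i(r|\theta)^q P_i(r|\theta')^{1-q}\,dr
\qquad(0<q<1)
\label{eq:main}
\end{equation}
for any two stimuli. These integrals determine the Fisher information and the
optimal error exponents, so Eq.~(\ref{eq:main}) bounds the many-trial
performance of the best decoder, linear or not. The proof uses the FKG
inequality \cite{FKG71,Karlin80}, but it cannot be applied to
Eq.~(\ref{eq:main}) directly, because hidden inputs make the log-likelihood
ratio nonadditive. The new step is a deformation of the units that keeps the
escort distribution of each one fixed.

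Section II defines the ensembles, and Sec.~III proves Eq.~(\ref{eq:main}).
Section IV treats subensembles and the dependence on $s$, $N$ and $q$.
Section V examines the hypotheses and the nonextensive case, and Sec.~VI
summarizes the results.

\section{Attractive ensembles}

\subsection{Probability distribution function}

The words increasing and decreasing are used in the weak sense, coordinate by
coordinate. A function $f\ge0$ is multivariate totally positive (MTP$_2$) if
$f(u)f(v)\le f(u\wedge v)f(u\vee v)$, where $\wedge$ and $\vee$ are the
coordinatewise minimum and maximum.

A stimulus $\theta\in\mathbb R$ produces an input $\bx\in\mathbb R^D$ with
probability density $p(\bx-\theta\one)$, where $\one=(1,\dots,1)$. We call the
input {\it attractive} if
\begin{equation}
(\theta,\bx)\mapsto p(\bx-\theta\one)\quad\mbox{is MTP$_2$ on }\mathbb R^{1+D}.
\label{eq:attr}
\end{equation}
For a smooth density $p=e^{-V}$, this means
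\begin{equation}
\partial_j\partial_kV\le0\quad(j\ne k),\qquad
\sum_k\partial_j\partial_kV\ge0 .
\label{eq:hess}
\end{equation}
Such potentials are known as L$^\natural$-convex \cite{Murota03}. There are two
main examples.

(i) Every density $p(\bm z)=\prod_ju_j(z_j)\prod_{j<k}w_{jk}(z_j-z_k)$ with
log-concave factors is attractive. This includes a log-concave common input,
hierarchies of shared inputs, and stationary states of Langevin networks with
convex couplings of any strength.

(ii) A Gaussian input with mean $\theta\bm h$ ($h_j>0$) and inverse covariance
$\mathsf C$ becomes attractive, after $x_j$ is divided by $h_j$, exactly when
$C_{jk}\le0$ for $j\ne k$ and $\mathsf C\bm h\ge0$. This holds for equal
correlations $0\le s<1$ with $\bm h=\one$. It also holds for every stable
symmetric linear network with excitatory couplings, driven by $\theta\bm b$
($b_j>0$) and by independent white noises of equal strength, because then
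$\mathsf C\bm h\propto\bm b$.

Unit $i$ receives one coordinate $y_i=x_{j(i)}$ of the input. A coordinate may
feed several units or none. Given $\bx$, the responses $r_1,\dots,r_N$ are
independent, and each is of one of the following types.
\begin{itemize}
\item[(A)] Analog: $r=y+\xi$.
\item[(T)] Threshold: $r$ is the number of thresholds $a_1<\dots<a_K$ below
$y+\xi$.
\item[(E)] Exponential: $r=k$ with probability proportional to
$b_ke^{\gamma ky}$, for $k=0,\dots,K$. Here $b_k,\gamma>0$, and $K=\infty$ is
allowed if the series converges for all $y$.
\end{itemize}
The private noise $\xi$ is zero or has a log-concave density. Types,
parameters and noise laws may differ from unit to unit. Type (T) gives the
dichotomized Gaussian model with common input \cite{Amari03}. Type (E) contains
logistic neurons and Poisson neurons with rate proportional to $e^{\gamma y}$.
In particular it covers a shared gamma-distributed gain \cite{Goris14}, when
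the stimulus multiplies all rates by a common factor.

We write $P(\br|\theta)$ for the law of the responses and $P_i$ for its
marginals. The shuffled ensemble has the law $\prod_iP_i(r_i|\theta)$.

\subsection{Measures of decoding accuracy}

Let $H_q$ and $H_{q,i}$ be the integrals on the left and right of
Eq.~(\ref{eq:main}), taken with respect to any dominating measure. The Tsallis
relative entropies \cite{Tsallis98} of the original and shuffled ensembles are
\begin{equation}
D_q=\frac{1-H_q}{1-q},\qquad D_q^{\rm sh}=\frac{1-\prod_iH_{q,i}}{1-q}.
\end{equation}
At $q=1$ they are the Kullback-Leibler (KL) divergences. When $\theta$ and
$\theta'$ are discriminated from many independent trials, the Chernoff
exponent of the error is $\sup_{0<q<1}(-\ln H_q)$ and the Stein exponent is
$D_1$. The Hoeffding exponents, which describe the trade-off between the two
kinds of error, are also decreasing functionals of $(H_q)_{0<q<1}$
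\cite{Blahut74,Cover06}.

If the family is differentiable in quadratic mean, then so are its marginals,
and the Fisher information $F$ satisfies
\begin{equation}
1-H_{1/2}=\tfrac18F\,(\theta'-\theta)^2+o\big((\theta'-\theta)^2\big).
\label{eq:dqm}
\end{equation}
The generalized Fisher information of Ref.~\cite{Hasegawa09} is $g=qF$.

\subsection{Monotonicity properties}

We use the following standard facts \cite{FKG71,Karlin80}. Products and
marginals of MTP$_2$ functions are MTP$_2$. A kernel $\varphi(x-y)$ is MTP$_2$
exactly when $\varphi$ is log-concave. Finally, the FKG inequality states that
multiplying an MTP$_2$ probability distribution by a positive increasing
function, and normalizing, does not lower the mean of any increasing function.
Reversing either monotonicity reverses the conclusion.

For a unit with finitely many responses, let $\ell_k(y)$ be the probability of
$r=k$ given $y$. For $A\subset\{1,\dots,N\}$, put $\br_A=(r_i)_{i\in A}$.

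\begin{lemma}\label{lem:mono}
Let the input be attractive. Suppose that every unit has finitely many
responses, with $\ell_k>0$ and $\ell_k/\ell_{k-1}$ increasing in $y$.

(a) $P(\br|\theta)$ is MTP$_2$ in $\br$, and $P(\br|\theta')/P(\br|\theta)$ is
increasing in $\br$ for $\theta'>\theta$.

(b) Fix a unit $i$. Let $\chi(k,y)$ be decreasing in $y$, with
$\chi(k,y)\ell_k(y)$ bounded, and put
$\psi(\br)=E_\theta[\chi(r_i,y_i)|\br]$. If $Q(\br)\propto G(\br)P(\br|\theta)$
with $G>0$ increasing, then for every set $A\ni i$
\begin{equation}
E_Q[\psi|\br_A]\le E_\theta[\psi|\br_A].
\label{eq:cond}
\end{equation}
If $G$ is decreasing, the inequality is reversed.
\end{lemma}

\begin{pf}
The function $p(\bx-\theta\one)\prod_i\ell_{i,r_i}(y_i)$ is MTP$_2$ in
$(\theta,\bx,\br)$. Hence its integral over $\bx$ is MTP$_2$ in
$(\theta,\br)$, which gives (a).

The law of $\bx$ given $\br$ is MTP$_2$. Raising $r_j$ by one multiplies it by
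an increasing function of $y_j$. By the FKG inequality, $\psi$ is therefore
decreasing in $r_j$ for each $j\ne i$. A second application of the FKG
inequality, to the law of $\br$ given $\br_A$, gives Eq.~(\ref{eq:cond}).
\end{pf}

\section{Tsallis relative entropy}

\begin{theorem}\label{thm:main}
Let the input be attractive, and let each unit be of type (A), (T) or (E).
Then for all $\theta$, $\theta'$ and $0<q<1$,
\begin{equation}
H_q\ge\prod_{i=1}^NH_{q,i}.
\label{eq:thm}
\end{equation}
Consequently $D_q\le D_q^{\rm sh}$ for $0<q\le1$, and the Chernoff, Hoeffding
and Stein exponents are at most those of the shuffled ensemble. Wherever the
family is differentiable in quadratic mean, $F\le\sum_iF_i$.
\end{theorem}

The statement for $q=1$ follows from Eq.~(\ref{eq:thm}) because
$-(1-q)^{-1}\ln H_q\to D_1$ as $q\uparrow1$ \cite{Erven14}. The statement for
$F$ follows from Eq.~(\ref{eq:dqm}). It remains to prove Eq.~(\ref{eq:thm}).

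Exchanging $\theta$ with $\theta'$ replaces $q$ by $1-q$, and a shift of both
stimuli can be absorbed in $p$. We may thus take $\theta=0$ and $\theta'=h>0$.
By an approximation given in the Appendix, we may also assume that the ensemble
is {\it regular}. This means that all units are of type (T) or (E) with
$K<\infty$, and that the input and each $\xi$ contain an independent isotropic
Gaussian component.

\subsection{A path with fixed escort distributions}

The response probabilities of a regular unit can be written as
\begin{equation}
\mbox{(T)}\;\;\ell_k(y)=\int_{a_k}^{a_{k+1}}\varphi(y-b)\,db,\qquad
\mbox{(E)}\;\;\ell_k(y)\propto\exp\Big[\gamma\sum_{e=1}^k(y-a_e)\Big].
\label{eq:ell}
\end{equation}
Here $\varphi$ is the density of $-\xi$, $a_0=-\infty$ and $a_{K+1}=\infty$.
In both cases we call $\ba=(a_1,\dots,a_K)$ the thresholds. They are admissible
if they increase strictly in case (T), and are unrestricted in case (E). All
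response probabilities of the ensemble are positive and smooth in the
thresholds and in $\theta$. They are unchanged when the stimulus and all
thresholds are shifted together, so that
\begin{equation}
\frac{\partial}{\partial\theta}=-\sum_{i,e}\frac{\partial}{\partial a_{ie}}
\label{eq:shift}
\end{equation}
when acting on them. For a single unit $i$ and $1\le e,e'\le K$, define
\begin{equation}
\chi_e(k,y)=-\frac{\partial\ln\ell_k(y)}{\partial a_e},\qquad
\rho_e(\ba,\theta)=\ln\frac{P_i(e|\theta)}{P_i(e-1|\theta)},\qquad
M_{ee'}(\ba,\theta)=-\frac{\partial\rho_e}{\partial a_{e'}}.
\end{equation}
The next lemma is verified in the Appendix.

\begin{lemma}\label{lem:unit}
In a regular ensemble with attractive input and admissible thresholds, the
following hold for each unit.

(a) The ratio $\ell_e/\ell_{e-1}$ is increasing and not constant. The function
$\chi_e(k,y)$ is decreasing in $y$, and $\chi_e\ell_k$ is bounded.

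(b) $M_{ee'}\le0$ for $e\ne e'$, and
$\sum_{e'}M_{ee'}=\partial\rho_e/\partial\theta>0$.
\end{lemma}

We now bring the two stimuli together, and move the thresholds at the same
time.

\begin{lemma}\label{lem:path}
Fix $0<q<1$. For each unit $i$ there is a smooth path $\ba_i(t)$, $0\le t\le h$,
of admissible thresholds, which ends at the given thresholds at $t=h$ and has
two properties. First, $0\le\dot a_{ie}\le1$ for all $e$. Second, the escort
distribution
\begin{equation}
Q_i(k)=\frac{P_i(k|0)^qP_i(k|t)^{1-q}}{\sum_{k'}P_i(k'|0)^qP_i(k'|t)^{1-q}},
\label{eq:escort}
\end{equation}
evaluated with the thresholds $\ba_i(t)$, does not depend on $t$.
\end{lemma}

\begin{pf}
Put $\mathsf B=q\,\mathsf M(\ba,0)+(1-q)\,\mathsf M(\ba,t)$. By
Lemma~\ref{lem:unit}(b), this matrix has nonpositive off-diagonal entries and
positive row sums. It is therefore invertible, and $\mathsf B^{-1}$ has
nonnegative entries \cite{Berman94}. Starting at $t=h$, solve backward the
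equation
\begin{equation}
\dot\ba=(1-q)\,\mathsf B^{-1}\mathsf M(\ba,t)\one .
\label{eq:ode}
\end{equation}
Its right-hand side is smooth and nonnegative. Moreover,
$\one-\dot\ba=q\,\mathsf B^{-1}\mathsf M(\ba,0)\one\ge0$. Along the solution,
\begin{equation}
\frac{d}{dt}\big[q\bm\rho(\ba,0)+(1-q)\bm\rho(\ba,t)\big]
=-\mathsf B\dot\ba+(1-q)\mathsf M(\ba,t)\one=0 .
\end{equation}
Thus all the ratios $Q_i(e)/Q_i(e-1)$ are constant, and so is $Q_i$.

The velocity is bounded, so the solution can fail to reach $t=0$ only if two
thresholds $a_k$ and $a_{k+1}$ of a unit of type (T) merge. In that case
$P_i(k|0)$ and $P_i(k|t)$ would tend to zero, while the probabilities of the
response $r=0$ would stay bounded below. This contradicts the constancy of
$Q_i(k)/Q_i(0)$.
\end{pf}

\subsection{Proof of the inequality}

Move all units along their paths. At time $t$, let $P^0$ and $P^1$ be the
response laws for the stimuli $0$ and $t$. For $\alpha=0,1$, put
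$c^\alpha(\br)=P^\alpha(\br)/\prod_iP_i^\alpha(r_i)$. By
Eq.~(\ref{eq:escort}),
\begin{equation}
\Phi(t)\equiv\frac{\sum_{\br}(P^0)^q(P^1)^{1-q}}
{\prod_i\sum_k(P_i^0)^q(P_i^1)^{1-q}}
=\sum_{\br}\Big[\prod_iQ_i(r_i)\Big]\,c^0(\br)^q\,c^1(\br)^{1-q}.
\label{eq:Phi}
\end{equation}
At $t=0$ we have $P^0=P^1$, so $\Phi(0)=1$. At $t=h$, $\Phi$ is the ratio of
the two sides of Eq.~(\ref{eq:thm}). It suffices to show that $\Phi$
increases.

Let $E_\alpha$ denote expectation under the corresponding stimulus. Derivatives
with respect to the thresholds are conditional expectations:
\begin{align}
\psi^\alpha_{ie}(\br)&\equiv-\frac{\partial\ln P^\alpha(\br)}{\partial a_{ie}}
=E_\alpha[\chi_{ie}(r_i,y_i)|\br],\\
\bar\psi^\alpha_{ie}(r_i)&\equiv
-\frac{\partial\ln P_i^\alpha(r_i)}{\partial a_{ie}}
=E_\alpha[\psi^\alpha_{ie}|r_i].
\end{align}
The marginal of unit $j$ does not depend on the thresholds of other units.
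Hence Eq.~(\ref{eq:shift}) gives
\begin{equation}
\frac{d\ln c^0}{dt}=\sum_{i,e}\dot a_{ie}
(\bar\psi^0_{ie}-\psi^0_{ie}),\qquad
\frac{d\ln c^1}{dt}=\sum_{i,e}(1-\dot a_{ie})
(\psi^1_{ie}-\bar\psi^1_{ie}).
\end{equation}
The weights $Q_i$ in Eq.~(\ref{eq:Phi}) are constant by Lemma~\ref{lem:path}.
Writing $Q$ for the joint distribution proportional to $(P^0)^q(P^1)^{1-q}$, we
obtain
\begin{equation}
\frac{d\ln\Phi}{dt}=\sum_{i,e}\Big\{
q\,\dot a_{ie}\,E_Q[\bar\psi^0_{ie}-\psi^0_{ie}]
+(1-q)(1-\dot a_{ie})\,E_Q[\psi^1_{ie}-\bar\psi^1_{ie}]\Big\}.
\label{eq:dPhi}
\end{equation}

By Lemma~\ref{lem:mono}(a), the ratio $L=P^1/P^0$ is increasing. Since
$Q\propto L^{1-q}P^0\propto L^{-q}P^1$, Lemma~\ref{lem:mono}(b) with $A=\{i\}$
yields
\begin{equation}
E_Q[\psi^0_{ie}|r_i]\le\bar\psi^0_{ie}(r_i),\qquad
E_Q[\psi^1_{ie}|r_i]\ge\bar\psi^1_{ie}(r_i).
\end{equation}
Since $0\le\dot a_{ie}\le1$, every term in Eq.~(\ref{eq:dPhi}) is nonnegative.
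Therefore $\Phi(h)\ge1$, which proves Theorem~\ref{thm:main}.
\hfill$\square$

\section{Fisher information and mutual information}

For three information measures we can compare the ensemble with arbitrary
groups of units. Call weights $w_A\ge0$ on the subsets of $\{1,\dots,N\}$ a
fractional partition if $\sum_{A\ni i}w_A=1$ for every $i$. The inequality
below has the form of Shearer's entropy inequality \cite{Madiman10}.

\begin{theorem}\label{thm:shearer}
Let the input be attractive. Let $J_A$ be an information measure computed from
$\br_A$, and let $J$ be its value for all $N$ units. Then
\begin{equation}
J\le\sum_Aw_AJ_A
\label{eq:shearer}
\end{equation}
for every fractional partition, in each of the following cases.

(a) $J$ is the Fisher information, or the KL divergence between two stimuli.
Each unit has finitely many responses, each $\ell_k$ is positive and
log-concave with a bounded continuous derivative, and $\ell_k/\ell_{k-1}$ is
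increasing.

(b) $J$ is the mutual information between the responses and a random stimulus
with finitely many values. All units are analog.
\end{theorem}

Case (a) goes beyond types (T) and (E). For example, it covers Poisson counts,
capped at any level, with a smooth positive increasing rate that is convex and
log-concave in $y$. This is the condition on rates used by Paninski
\cite{Paninski04}. Case (b) implies
$I(\theta;\br_{A\cup B})\le I(\theta;\br_A)+I(\theta;\br_B)$ for disjoint
groups $A$ and $B$, so there is no synergy in the sense of
Ref.~\cite{Latham05}. A related result for Gaussian variables in a common
environment, concerning the O-information, appears in Ref.~\cite{Abril26}.

\medskip
\begin{pf}
(a) Let $J_A(\theta)$ be the KL divergence of $P_A(\cdot|\theta_0)$ from
$P_A(\cdot|\theta)$. For $i\in A$, put
\begin{equation}
\sigma_i=E_\theta[(\ln\ell_{i,r_i})'(y_i)|\br],\qquad
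\sigma_i^A=E_\theta[\sigma_i|\br_A].
\end{equation}
Then $\partial_\theta\ln P_A=\sum_{i\in A}\sigma_i^A$, and so
\begin{equation}
\frac{d}{d\theta}\Big[\sum_Aw_AJ_A-J\Big]
=\sum_Aw_A\sum_{i\in A}E_{\theta_0}[\sigma_i-\sigma_i^A].
\end{equation}
If $\theta>\theta_0$, the ratio $P(\br|\theta_0)/P(\br|\theta)$ is decreasing,
and Lemma~\ref{lem:mono}(b) makes every term nonnegative. If $\theta<\theta_0$,
every term is nonpositive. The bracket vanishes at $\theta_0$, so it is
nonnegative everywhere. Dividing by $(\theta-\theta_0)^2/2$ and letting
$\theta\to\theta_0$ gives the statement for the Fisher information.

(b) Add independent Gaussian noise of variance $\epsilon$ to each response. As
$\epsilon\to0$, each mutual information converges to its original value, by
lower semicontinuity and data processing. We may therefore keep $\epsilon>0$.

The response density is now a smooth positive function $u(\br-\theta\one)$,
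which is MTP$_2$ in $(\theta,\br)$. By Eq.~(\ref{eq:hess}), the Hessian of
$-\ln u$ is diagonally dominant and hence positive semidefinite. It is also at
most $1/\epsilon$, because of the Gaussian convolution. Thus $u$ has
exponential tails and $\nabla\ln u$ grows at most linearly. The same holds for
the marginals of $u$, which justifies the differentiations below.

Let the stimuli be $\theta_1<\dots<\theta_n$, with probabilities
$\pi_1,\dots,\pi_n$. We use induction on $n$, the case $n=1$ being trivial.
Replace $\theta_n$ by $t\in[\theta_{n-1},\theta_n]$, and let $m(\br)$ be the
resulting mixture density. It is MTP$_2$, being a marginal over the stimulus.
The mutual information $J_A$ is the entropy of the marginal $m_A$ minus a term
independent of $t$. Integration by parts gives
\begin{equation}
\frac{dJ_A}{dt}=-\pi_n\sum_{i\in A}E_t[\partial_i\ln m_A].
\end{equation}
Since $t$ is the largest stimulus, $u(\br-t\one)/m(\br)$ is increasing. For
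$i\in A$, the function $\partial_i\ln m$ is increasing in the coordinates
outside $A$. The FKG inequality therefore gives
\begin{equation}
E_t[\partial_i\ln m|\br_A]\ge E_m[\partial_i\ln m|\br_A]=\partial_i\ln m_A .
\end{equation}
It follows that $\sum_Aw_AJ_A-J$ increases with $t$. At $t=\theta_{n-1}$ only
$n-1$ distinct stimuli remain, so it is nonnegative by induction.
\end{pf}

\noindent{\bf The $s$ dependence}

Give each unit its own Gaussian input, with mean $\theta$, a common variance,
and pair correlation $s\in(-1/(N-1),1)$. For any units of types (A), (T) and
(E), and for $0<q\le1$,
\begin{equation}
D_q\le D_q^{\rm sh}\quad\mbox{if }s\ge0,\qquad
D_q\ge D_q^{\rm sh}\quad\mbox{if }s\le0 .
\label{eq:sign}
\end{equation}
The same comparison then holds for the Fisher information and the error
exponents. The first inequality is Theorem~\ref{thm:main}.

The second is elementary. As before, take regular units, $\theta'>\theta$ and
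$q<1$. Put $T=\prod_iL_i$, where $L_i=P_i(r_i|\theta')/P_i(r_i|\theta)$ is
increasing. H\"older's inequality gives
\begin{equation}
H_q\le\big(E_\theta[T^{1-q}]\big)^q\big(E_{\theta'}[T^{-q}]\big)^{1-q}.
\end{equation}
Given the input, each expectation is a product of positive functions of the
separate $y_i$, all monotone in the same direction. For $s\le0$, Slepian's
inequality \cite{Slepian62} bounds its mean by the value at $s=0$, which is
$\prod_iH_{q,i}$. Hence $H_q\le\prod_iH_{q,i}$.

\medskip
\noindent{\bf The $N$ dependence}

Consider an exchangeable ensemble covered by Theorem~\ref{thm:shearer}, and let
$J^{(N)}$ be the information in $N$ units. Giving weight $1/(N-1)$ to each set
of $N-1$ units, we obtain
\begin{equation}
\frac{J^{(N)}}{N}\le\frac{J^{(N-1)}}{N-1}.
\end{equation}
The information per unit thus decreases with the size of the ensemble. For
Gaussian analog units, this is the familiar decrease of $1/[1+(N-1)s]$.

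\medskip
\noindent{\bf The $q$ dependence}

The range $q\le1$ in Theorem~\ref{thm:main} cannot be enlarged. Take two
logistic neurons, each firing with probability $e^y/(1+e^y)$, with the common
input $y=\theta+z$. Here $z$ is a centered Gaussian of variance $v>0$. Put
$\Lambda(\theta)=P(1,1|\theta)/P_1(1|\theta)^2$. As $\theta\to-\infty$,
\begin{equation}
P(\br|\theta)\sim e^{(r_1+r_2)\theta}E[e^{(r_1+r_2)z}],\qquad
\Lambda(\theta)\to e^v .
\end{equation}
Fix $q>1$ and let $\theta'\to-\infty$. Then $H_q$ is dominated by the response
$(1,1)$, and $H_{q,i}$ by the response $1$. Hence
\begin{equation}
\frac{H_q}{H_{q,1}H_{q,2}}\to\Lambda(\theta)^q\,e^{(1-q)v}.
\end{equation}
The limit tends to $e^v>1$ as $\theta\to-\infty$. So for each $q>1$ there are
stimuli with $D_q>D_q^{\rm sh}$.

Since $D_q$ decreases under data processing, the correlated responses in this
example cannot be simulated from the shuffled ones. The Gaussian comparison of
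experiments in Ref.~\cite{Shaked92} therefore does not extend to spiking units
in that strong form.

\section{Discussion}

Positive dependence at each fixed stimulus is not enough for
Theorem~\ref{thm:main}. Consider two Gaussian responses with means $h_1\theta$
and $h_2\theta$, unit variances and correlation $s>0$. Their Fisher information
exceeds the shuffled value when $s>2h_1h_2/(h_1^2+h_2^2)$. This is the
beneficial regime of strong correlation described in Ref.~\cite{Mahuas25}.
Attractiveness excludes it, since it requires
$s\le\min(h_1/h_2,h_2/h_1)$. The condition is thus sufficient but not
necessary.

Log-concavity of a common input cannot be dropped either. Let
$r_i=\theta+z+G_i$, where $z=\pm1$ with equal probabilities and the $G_i$ are
independent standard Gaussians. Then $F/N$ is the Fisher information for a
shift of $\sqrt N z+G_1$. It tends to $1$ as $N\to\infty$, whereas $F_1<1$.

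We next return to the $q$-Gaussian ensemble of Ref.~\cite{Hasegawa09}, with
entropic index $q=1+2/(N+n)$, scale $\sigma_q$ and correlation $s$. It is a
multivariate Student distribution with $n$ degrees of freedom, and it arises in
superstatistics from a fluctuating inverse temperature $\beta$ \cite{Beck03}.
Hasegawa's formula for the mean gives
$F=N/\{q\sigma_q^2[1+(N-1)s]\}$. Each marginal is a Student distribution with
$F_1=(n+1)/[(n+3)\sigma_q^2]$. Therefore
\begin{equation}
\frac{F}{NF_1}=\frac{(n+3)(n+N)}{(n+1)(n+N+2)}\;\frac1{1+(N-1)s}.
\end{equation}
For $N\ge2$, this exceeds $1$ exactly when
\begin{equation}
s<s_c=\frac{2}{(n+1)(n+N+2)} .
\end{equation}
So a weak positive correlation is beneficial in the nonextensive case, once the
comparison is made with the shuffled ensemble. The units at $s=0$ are still
dependent, and together they reveal the shared temperature. By
Theorem~\ref{thm:main}, this input is not attractive for $s<s_c$, and its
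power-law tails rule out attractiveness for every $s$.

The theorem does apply when the same ensemble encodes its scale. For zero mean
and $s=0$, we have $r_i=\sigma_q\beta^{-1/2}G_i$, where $n\beta$ has a $\chi^2$
distribution. The signs of the $r_i$ carry no information, and
\begin{equation}
\ln|r_i|=\ln\sigma_q-\tfrac12\ln\beta+\ln|G_i| .
\end{equation}
Both random terms have log-concave densities, so this is an analog ensemble
with an attractive common input. A shared temperature therefore never improves
the error exponents for discriminating two scales.

Two questions remain open here. We have not proved Eq.~(\ref{eq:thm}) for all
the units allowed in Theorem~\ref{thm:shearer}(a), because that class need not
be preserved when thresholds move separately. We also have not compared the
single-trial mutual information with its shuffled value.
Theorem~\ref{thm:shearer}(b) compares it with the sum of the single-unit
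informations, which is a weaker statement.

\section{Conclusion}

For a scalar stimulus that shifts an attractive input, we have shown the
following.
(i) For analog, threshold and exponential units, correlation does not increase
the Tsallis relative entropy of order $0<q\le1$, the Fisher information, or the
Chernoff, Hoeffding and Stein exponents.
(ii) The range of $q$ is sharp.
(iii) The Fisher information and the KL divergence are subadditive over
arbitrary groups of the units in Theorem~\ref{thm:shearer}(a), and so is the
mutual information of analog units about a finite set of stimuli.

No assumption of weak correlation or large $N$ is needed. For equicorrelated
Gaussian input, the sign of $s$ decides the comparison for all three types of
unit. Conversely, if shuffling lowers the Fisher information of a recorded
population, then no attractive model with these units can describe that
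population.

\appendix*
\section{Approximation and properties of the units}

\noindent{\bf Reduction to regular ensembles}

For $0<q<1$, the integral $H_q$ is continuous in total variation. Indeed,
H\"older's inequality gives
$|H_q(P,P')-H_q(\tilde P,P')|\le\|P-\tilde P\|_1^q$, and similarly in the
second argument. We make three approximations in turn.

First, condition each unit of type (E) with $K=\infty$ on $r\le K'$, given its
input. The result is again of type (E). As $K'\to\infty$, the response laws
converge in total variation by dominated convergence.

Second, quantize each analog response along a refining sequence of finite
interval partitions that generates the Borel sets. The quantized units are of
type (T). Both $H_q$ and the $H_{q,i}$ converge along such partitions
\cite{Erven14}.

Third, add independent Gaussian noise of variance $\epsilon$ to each coordinate
of $\bx$ and to each $\xi$. Gaussian kernels are MTP$_2$, so
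Eq.~(\ref{eq:attr}) is preserved, and each $\xi$ remains log-concave. The
finitely many response probabilities converge as $\epsilon\to0$, because
$y_i+\xi_i$ has no atoms.

Equation (\ref{eq:thm}), and likewise its reverse, passes through all three
limits.

\medskip
\noindent{\bf Proof of Lemma \ref{lem:unit}}

{\it Type (T).} The density $\varphi$ is positive and log-concave, with bounded
derivatives. The ratio $\varphi(y-b)/\varphi(y-a_e)$ is increasing in $y$ for
$b>a_e$ and decreasing for $b<a_e$. By Eq.~(\ref{eq:ell}),
$\ell_e(y)/\varphi(y-a_e)$ is increasing and $\ell_{e-1}(y)/\varphi(y-a_e)$ is
decreasing. Hence $\ell_e/\ell_{e-1}$ is increasing. If it were constant, then
$\varphi(y-b)/\varphi(y-a_e)$ would be constant in $y$ for some $b>a_e$. The
monotone function $(\ln\varphi)'$ would be periodic and therefore constant,
which is impossible for a probability density.

The only nonzero values of $\chi_e$ are
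\begin{equation}
\chi_e(e,y)=\frac{\varphi(y-a_e)}{\ell_e(y)},\qquad
\chi_e(e-1,y)=-\frac{\varphi(y-a_e)}{\ell_{e-1}(y)} .
\end{equation}
Both are decreasing in $y$, and $\chi_e\ell_k$ is bounded. This proves (a).

Raising $a_{e+1}$ increases $P_i(e|\theta)$ and leaves $P_i(e-1|\theta)$
unchanged. Raising $a_{e-1}$ decreases $P_i(e-1|\theta)$ and leaves
$P_i(e|\theta)$ unchanged. The remaining thresholds other than $a_e$ do not
enter $\rho_e$. Thus $M_{ee'}\le0$ for $e'\ne e$.

{\it Type (E).} Here $\ell_e/\ell_{e-1}=\exp[\gamma(y-a_e)]$. The tail
probability $\tau_e(y)=\sum_{k\ge e}\ell_k(y)$ is increasing, and
\begin{equation}
\chi_e(k,y)=\gamma\,[1_{k\ge e}-\tau_e(y)] .
\end{equation}
This proves (a). Since
$-\partial\ln P_i(k|\theta)/\partial a_{e'}=E_\theta[\chi_{e'}|r=k]$, we have
\begin{equation}
M_{ee'}=\gamma\Big\{\delta_{ee'}-E_\theta[\tau_{e'}(y)|r=e]
+E_\theta[\tau_{e'}(y)|r=e-1]\Big\}.
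\end{equation}
The law of $y$ given $r=e$ is the law given $r=e-1$, reweighted by the
increasing function $\ell_e/\ell_{e-1}$. So $M_{ee'}\le0$ for $e'\ne e$.

{\it Row sums.} For both types, Eq.~(\ref{eq:shift}) gives
$\sum_{e'}M_{ee'}=\partial\rho_e/\partial\theta$. Let $f(y-\theta)$ be the
density of the input of the unit. It is a marginal of Eq.~(\ref{eq:attr}), so
$f$ is log-concave. By regularity, $f$ is smooth and positive, and $f'$ is
integrable. The function $S=-f'/f$ is increasing and not constant, and
\begin{equation}
\frac{\partial\rho_e}{\partial\theta}
=E_\theta[S(y-\theta)|r=e]-E_\theta[S(y-\theta)|r=e-1].
\end{equation}
Up to a positive factor, this is the covariance of $S(y-\theta)$ and
$\ell_e/\ell_{e-1}$ under the law of $y$ given $r=e-1$. Both functions are
increasing and not constant, and that law has a positive density on
$\mathbb R$. The covariance is therefore strictly positive, which completes the
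proof of (b). \hfill$\square$

\end{document}
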